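# Bias, Variance and Block Length in Regression When the Design Density Is Unknown and Rougher Than the Regression Function

Claude

*Autonomous unpublished manuscript*

Suppose that a regression function on the unit cube of $\mathbb R^d$ has Hölder smoothness $\beta$, that the unknown design density is bounded away from zero and has smoothness $\gamma$ with $0<\gamma<\beta$, and that $E\{Y^2|X\}$ is bounded. The exponents are known. Put $q=1-\gamma/\beta$ and $\beta_k=(q\beta+k\gamma)/(q+k)$. When $\beta\le\gamma+1$ and $l^{-K}\le\varepsilon\le l^{-\beta/d}$ for a fixed $K$, the least worst-case variance of any estimate that uses $l$ observations and has bias at most $\varepsilon$ is shown to be of exact order $\max_{k\ge0}l^{-k-1}\varepsilon^{-d/\beta_k}$. This trade-off has infinitely many phases. For $\beta\le\gamma+1$ we also find the minimax risk of sums of arbitrary estimates computed on disjoint blocks, when the block length is at least a fixed power of the sample size $N$. For all $0<\gamma<\beta$, such sums can attain the optimal rate $N^{-2\beta/(2\beta+d)}$ if and only if block lengths of order $N^{qd/(2\beta+d)}$ are allowed. A recursive estimate that reaches this limit is given.

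*Key words and phrases:* Bias–variance trade-off, recursive estimation, regression function, divide and conquer, random design, minimax rate.

## 1. INTRODUCTION AND SUMMARY

A long data sequence can be processed by cutting it into blocks, estimating from each block, and keeping a running average. Only one block has to be stored, so short blocks are desirable. Averaging reduces variance, however, and leaves bias unchanged. How short the blocks can be therefore depends on a basic question: how small can the bias of a regression estimate be made, and at what cost in variance?

Let $(X,Y),(X_1,Y_1),\ldots,(X_N,Y_N)$ be independent with a common distribution $P$ on $[0,1)^d\times\mathbb R$, and write $m(x)=E\{Y|X=x\}$. We call an estimate *additive with block length $l$* if it has the form

$$S(x)=\sum_j T_j(x;\ j\text{th block}),\tag{1}$$

where the blocks are disjoint nonrandom sets of at most $l$ of the $N$ observations and the $T_j$ are arbitrary measurable functions. For $l=N$ every estimate has this form. Devroye and Wise (1980) took for $T_j$ a multiple of the response at the nearest neighbor of $x$ in the $j$th block. They proved distribution-free consistency when the block lengths tend to infinity, and did not treat the choice of the lengths and weights. We optimize over lengths, weights and block estimates together.

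For $\alpha>0$, let $\|h\|_\alpha$ be the largest of the supremum norms of the partial derivatives of $h$ of orders $0,\ldots,\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of the highest order. Throughout, $0<\gamma<\beta$ and $B>1$ are fixed and known. The class $\mathcal P$ consists of all $P$ for which $X$ has a density $f$ and

$$f\ge 1/B,\qquad \|f\|_\gamma\le B,\qquad \|m\|_\beta\le B,\qquad E\{Y^2|X\}\le B.$$

We say that $S$ has *bias at most $\varepsilon$* if $\int(ES(x)-m(x))^2dx\le\varepsilon^2$ for all $P\in\mathcal P$. Two quantities are studied.

* $V(l,\varepsilon)$ is the infimum of $\sup_{\mathcal P}\int\operatorname{Var}T(x)\,dx$ over all estimates $T$ that use $l$ observations and have bias at most $\varepsilon$.
* $R(N,l)$ is the infimum of $\sup_{\mathcal P}E\int(S-m)^2dx$ over all estimates (1).

Low (1995) and Derumigny and Schmidt-Hieber (2023) studied the bias–variance trade-off in Gaussian white noise. There, bias $\varepsilon$ costs a variance of order $\varepsilon^{-d/\beta}/l$. A kernel estimate achieves this in regression when $f$ is known. Strongly undersmoothed estimates of this kind are used by McClean, Balakrishnan, Kennedy and Wasserman (2024) for estimating functionals. When $f$ is unknown, the usual local methods stop at a bias of order $l^{-\beta/d}$, where the smoothing window holds a bounded number of observations.

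The optimal rate for unrestricted estimates is $N^{-2\beta/(2\beta+d)}$ (Stone, 1982). Conditions under which particular block averages retain it are given by Zhang, Duchi and Wainwright (2015) and Liu, Shang and Cheng (2018) for kernel ridge regression, by Chang, Lin and Wang (2017) for local averages, and, up to logarithms, by Ryu and Kim (2022) for nearest neighbors. For smoothness $\beta$ these conditions require block lengths of order at least $N^{d/(2\beta+d)}$. Shang and Cheng (2017) showed this order to be sharp for averaged smoothing splines with an equally spaced design and $d=1$. The lower bounds of Zhu and Lafferty (2018) and Szabó and van Zanten (2020) concern a different constraint, the number of transmitted bits.

Define, for $k=0,1,\ldots,$

$$q=1-\frac\gamma\beta,\qquad \Gamma_k=q\beta+k\gamma,\qquad \beta_k=\frac{\Gamma_k}{q+k},$$

$$v_k(l,\varepsilon)=l^{-k-1}\varepsilon^{-d/\beta_k},\qquad v=\max_{k\ge0}v_k.$$

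The numbers $\beta_k$ decrease from $\beta_0=\beta$ to $\gamma$. For $\beta\le\gamma+1$, which covers all $\beta\le1$, and for fixed $K,\theta>0$, we prove

$$V(l,\varepsilon)\asymp v(l,\varepsilon),\qquad l^{-K}\le\varepsilon\le l^{-\beta/d},\tag{2}$$

$$R(N,l)\asymp\max_{k\ge0}\,(Nl^k)^{-2\beta_k/(2\beta_k+d)},\qquad N^\theta\le l\le N.\tag{3}$$

For $\beta>\gamma+1$ the lower bounds in (2) and (3) still hold. We match them in a range that extends beyond the first change of phase, and outside that range the exact order is left open. This is enough to show, for all $0<\gamma<\beta$, that the shortest blocks compatible with Stone's rate have length of order $N^{qd/(2\beta+d)}$. This length is the $q$th power of the one required in the work cited above.

The letters $c,C$ denote positive constants that depend only on $d,\beta,\gamma,B$, and on $K,\theta,k$ where these occur. The symbol $\asymp$ means equality up to such constants, for $l$ or $N$ large enough. We shall use the identity

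$$\frac1{\beta_k}-\frac1{\beta_{k-1}}=\frac{q^2\beta}{\Gamma_k\Gamma_{k-1}},\qquad k\ge1.\tag{4}$$

Since $\Gamma_{k-1}\ge q\beta$ and $\Gamma_k\ge\beta$, it implies

$$v_k/v_{k-1}\le \varepsilon^{-dq/\Gamma_k}/l\le\varepsilon^{-dq/\beta}/l,\qquad k\ge1,\ \varepsilon\le1.\tag{5}$$

## 2. ESTIMATES WITH SMALL BIAS

**THEOREM 1.** *Fix $K>0$. For $l$ large enough and $l^{-K}\le\varepsilon\le1$, there is an estimate $T$ based on $l$ observations such that, for all $P\in\mathcal P$ and all $x$, $|ET(x)-m(x)|\le\varepsilon$ and*

$$ET(x)^2\le C\prod_{k\ge0}\max\{1,\ \varepsilon^{-dq^k/\beta}/l\}.\tag{6}$$

*If $\beta\le\gamma+1$, or if $\varepsilon\ge l^{-\beta/(dq^2)}$, there is an estimate with the same bound on the bias and with*

$$ET(x)^2\le C\,(1+v(l,\varepsilon)).\tag{7}$$

*Remarks.* (i) When $\varepsilon\ge l^{-\beta/(dq^2)}$, only the first two factors in (6) can exceed one, and their product is $\max\{1,v_0,v_1\}$. In this case (7) follows from (6).

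(ii) Local averages of $f$ and of $g=mf$ have unbiased estimates, and so do products of such averages. We therefore approximate $g/f$ by a polynomial in local averages. Expansions of this type, with products truncated according to the resolutions of their factors, occur in the higher order influence functions of Robins, Li, Tchetgen and van der Vaart (2008). Shaping an index set so that errors sum geometrically is familiar from multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016).

(iii) Repeated bias correction gives (6), and each correction adds a noisy factor. The sharp bound (7) needs a second operation. An error term is cancelled by exchanging its finest average of $f$ for the corresponding average of $g$, which adds no factor.

*Proof of Theorem 1.* It is enough to obtain bias $C\varepsilon$, since one can then replace $K$ by $K+1$ and $\varepsilon$ by a constant multiple of $\varepsilon$. Put

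$$s_0=\lfloor d^{-1}\log_2l\rfloor,\qquad L=\log_2(1/\varepsilon).$$

Then $2^{ds_0}\asymp l$ and $0\le L\le 2Kds_0$. The observations will be divided into a bounded number of subsamples of a common size $n\asymp l$.

Let $r=\lceil\beta\rceil-1$. A cube of level $s$ is a half-open dyadic cube of side $2^{-s}$. Let $\Pi_s$ be the orthogonal projection, for Lebesgue measure, onto the functions that are polynomials of degree at most $r$ on every cube of level $s$. Its kernel $\Pi_s(x,z)$ is bounded by $C2^{ds}$ and vanishes unless $x$ and $z$ lie in the same cube. Thus $\Pi_s$ also acts on finite signed measures. If $Q$ is the cube of level $s$ containing $x$, then

$$|\Pi_sh(x)-h(x)|\le C\inf_{\deg p\le r}\ \sup_Q|h-p|.\tag{8}$$

For a random function $h$, write $\|h\|_*=\sup_x(Eh(x)^2)^{1/2}$. For a subsample, let $\hat\mu=n^{-1}\sum\delta_{X_i}$ and $\hat\nu=n^{-1}\sum Y_i\delta_{X_i}$. If $h$ is independent of this subsample and $s\ge s_0$, then

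$$\|\Pi_sh\|_*\le C\|h\|_*,\qquad \|\Pi_s(h\hat\mu)\|_*+\|\Pi_s(h\hat\nu)\|_*\le C2^{d(s-s_0)/2}\|h\|_*.\tag{9}$$

The first bound is Minkowski's inequality. For the second, condition on $h$. The conditional means are $\Pi_s(hf)$ and $\Pi_s(hg)$, and the conditional variances are at most $Cn^{-1}\int\Pi_s(x,z)^2h(z)^2dz$.

Both constructions start from estimates of nearest neighbor type.

**LEMMA 1.** *From a subsample one can construct $\hat M$ and $\hat A$ with $\|\hat M\|_*+\|\hat A\|_*\le C$, whose means $M$ and $A$ satisfy*

$$\sup|M-m|\le C2^{-\beta s_0},\qquad \sup|A-1/f|\le C2^{-\gamma s_0}.$$

*On each cube of level $s_0$, $A$ is a polynomial of degree at most $r$.*

*Proof of Lemma 1.* For a dyadic cube $Q$ of volume $|Q|$, let $U_Q$ be the column vector formed by a basis of the polynomials of degree at most $r$ that is orthonormal for the uniform distribution on $Q$. Set $U_Q=0$ off $Q$. By scaling, $|U_Q|\le C$. Call $Q$ *full* if all eigenvalues of

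$$G_Q=\sum_{i=1}^n U_Q(X_i)U_Q(X_i)^{\mathsf T}$$

are at least one. The eigenvalues of $EG_Q$ are at least $n|Q|/B$. Each entry of $G_Q$ is a sum of independent bounded variables with total variance at most $Cn|Q|$. Bernstein's inequality therefore gives

$$P\{Q\text{ is not full}\}\le Ce^{-cn|Q|}.\tag{10}$$

Among the cubes of levels $0,\ldots,s_0$ that contain $x$, take the smallest full one, $Q$, and put

$$W_i=U_Q(x)^{\mathsf T}G_Q^{-1}U_Q(X_i).$$

If none is full, put $W_i=0$. In the former case $\sum W_ip(X_i)=p(x)$ for all polynomials $p$ of degree at most $r$, and $\sum W_i^2=U_Q(x)^{\mathsf T}G_Q^{-1}U_Q(x)\le C$.

Write $W_1=w(x;X_1,\ldots,X_n)$. Let $Q'$ be the cube selected in the same way from $X_2,\ldots,X_n$ alone, or the unit cube if there is none. A full cube stays full when a point is added. Hence

$$|w(x;z,X_2,\ldots,X_n)|\le C\,\mathbf 1_{Q'}(z).$$

If $Q'$ has level $s<s_0$, the cube of level $s+1$ containing $x$ is not full for $X_2,\ldots,X_n$. By (10) and $n2^{-ds_0}\asymp1$, every fixed positive moment of $n|Q'|$ is bounded. Now let $\|h\|_\alpha\le C$ with $\alpha\in\{\beta,\gamma\}$. Subtracting the Taylor polynomial of $h$ at $x$ and using symmetry, we find

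$$\Big|E\sum W_ih(X_i)-h(x)\Big|\le CnE|Q'|^{1+\alpha/d}+Ce^{-cn}\le C2^{-\alpha s_0}.\tag{11}$$

Define

$$\hat M(x)=\sum W_iY_i,\qquad \hat A(x)=n\int w(x;z,X_2,\ldots,X_n)\,dz.$$

Their means are $E\sum W_im(X_i)$ and $E\sum W_i/f(X_i)$. Since $\|1/f\|_\gamma\le C$, (11) yields both bias bounds. Also $|\hat A(x)|\le Cn|Q'|$, and by the Cauchy–Schwarz inequality

$$E\hat M(x)^2\le CnE\{Y_1^2\mathbf 1_{Q'}(X_1)\}\le CnE|Q'|\le C.$$

Finally, the selected cube depends on $x$ only through its cube of level $s_0$, which gives the last assertion. Q.E.D.

*Proof of (7) for $\beta\le\gamma+1$.* Fix $x$ and define the nonrandom numbers

$$a_{s_0-1}=1,\qquad b_{s_0-1}=M(x),$$

$$a_s=A(x)\Pi_sf(x),\qquad b_s=A(x)\Pi_sg(x),\qquad s\ge s_0.$$

Put $e_s=b_s-m(x)a_s$, and write $\Delta a_s=a_s-a_{s-1}$, and likewise for other sequences. We claim that

$$|\Delta a_s|\le C2^{-\gamma s}\quad(s\ge s_0),\qquad |e_s|\le C2^{-\beta s}\quad(s\ge s_0-1).\tag{12}$$

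The first bound and the bound on $e_{s_0-1}$ follow from (8) and Lemma 1. For $s\ge s_0$ we have $e_s=A(x)\Pi_sh(x)$, where $h=(m-m(x))f$ vanishes at $x$. If $\beta\le1$, then $|h(z)|\le C|z-x|^\beta$. If $\beta>1$, multiplying the Taylor expansions of $m-m(x)$ and $f$ shows that $h$ differs from a polynomial of degree at most $r$ by at most

$$C(|z-x|^\beta+|z-x|^{1+\gamma})\le C|z-x|^\beta.$$

In both cases (8) gives (12). This is the only use of the condition $\beta\le\gamma+1$.

We next build a tree of words $I=(i_1,\ldots,i_k)$ whose letters are integers not less than $s_0$. Let $|I|$ be the sum of the letters and $I^*$ the largest letter. Put

$$\sigma_k=L/\Gamma_k,\qquad t(I)=k\sigma_k-|I|,\qquad \rho(I)=kI^*-|I|\ge0.$$

For the empty word, $t=\rho=0$. Let $k_0=\lceil2Kd/\gamma\rceil$ and $\tau=q\beta/(2\Gamma_{k_0+1})$. The root of the tree is the empty word. A word in the tree is *internal* if $t(I)\ge\tau\rho(I)$, and is a *leaf* otherwise. An internal word of length $k$ has the children $(I,s)$, $s_0\le s\le\kappa(I)$, where

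$$\kappa(I)=\max\{s_0,\ \lceil q\sigma_k+(1-q/2)t(I)\rceil\}.$$

Internal words satisfy $ks_0\le|I|\le k\sigma_k\le L/\gamma$. The tree is therefore finite, and its words have length at most $k_0+1$. It does not depend on $P$.

Every letter of a word of length $k$ lies within $|t(I)|+\rho(I)$ of $\sigma_k$. Consequently, for each fixed $c>0$,

$$\sum_{I\text{ in the tree}}2^{-c(|t(I)|+\rho(I))}\le C,\qquad \sum_{I\text{ internal}}2^{-ct(I)}\le C.\tag{13}$$

Let $\pi(I)=(-1)^k\prod_j\Delta a_{i_j}$. For a leaf, let $\pi'(I)$ be the same signed product with one factor $\Delta a_{I^*}$ omitted. For a sequence $y=(y_s)$ define the linear form

$$H(y)=\sum_{I\text{ internal}}\pi(I)\,y_{\kappa(I)}+\sum_{I\text{ leaf}}\pi'(I)\,\Delta y_{I^*}.\tag{14}$$

For an internal word,

$$\pi(I)a_{\kappa(I)}=\pi(I)\Big(1+\sum_{s=s_0}^{\kappa(I)}\Delta a_s\Big)=\pi(I)-\sum_{J\text{ child of }I}\pi(J).$$

Thus $H(a)$ telescopes to $\pi(\emptyset)=1$, and $H(b)-m(x)=H(e)$.

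By (12), an internal word contributes at most $C2^{-\gamma|I|-\beta\kappa(I)}$ to $|H(e)|$. Since $\beta-\gamma=q\beta$,

$$\gamma|I|+\beta\kappa(I)\ge L+\tfrac12q\beta\,t(I).$$

A leaf of length $k$ contributes at most $C2^{-\gamma|I|-q\beta I^*}$. Using $q\beta\ge2\tau\Gamma_k$ and $t<\tau\rho$, we get

$$\gamma|I|+q\beta I^*=L+\frac{q\beta\rho-\Gamma_kt}{k}\ge L+\frac{\Gamma_k}{k}\big(\tau\rho+(\tau\rho-t)\big)\ge L+c(\rho+|t|).$$

Now (13) gives $|H(b)-m(x)|\le C2^{-L}=C\varepsilon$.

It remains to estimate $H(b)$ without bias. Up to sign, each of its terms is a product of at most $k_0+1$ factors of the form $\Delta a_s$, $b_s$ or $\Delta b_s$, with $s\ge s_0$. Assign two subsamples to each position in a product. Compute $\hat M,\hat A$ from the first and $\hat\mu,\hat\nu$ from the second, and substitute them for $M,A,f,g$ in the factor at that position. By (9), this gives an unbiased estimate of the factor with $L_2$ norm at most $C2^{d(s-s_0)/2}$. Let $T(x)$ be the resulting sum of products. The factors within a product are independent, so $ET(x)=H(b)$.

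Put $\omega(I)=2^{d(|I|-ks_0)/2}$, and let $\Omega_k$ be the sum of $\omega(I)$ over the words of length $k$ in the tree. The term belonging to a leaf has $L_2$ norm at most $C\omega(I)$. The term belonging to an internal word has norm at most $C\omega(J)$, where $J$ is its child $(I,\kappa(I))$. Hence

$$(ET(x)^2)^{1/2}\le C\sum_{k\le k_0+1}\Omega_k.$$

For a word of length $k$,

$$|I|+q\sigma_k+(1-q/2)t(I)=L/\beta_k-qt(I)/2.$$

Summing a geometric series over the children of each word, and then using (13), we obtain

$$\Omega_{k+1}\le C\sum_{\substack{I\text{ internal}\\ \text{of length }k}}\omega(I)\,2^{d(\kappa(I)-s_0)/2}\le C\Omega_k+Cv_k^{1/2}\sum_{I\text{ internal}}2^{-dq\,t(I)/4}\le C\Omega_k+Cv_k^{1/2}.$$

Since $\Omega_0=1$ and $k_0$ is a constant, (7) follows.

*Proof of (6).* Let $u=Af-1$, so that $|u|\le C2^{-\gamma s_0}$. On a cube of level $s_0$, the difference between $A$ and a Taylor polynomial of $1/f$ of degree $\lceil\gamma\rceil-1$ is a polynomial bounded by $C2^{-\gamma s_0}$. By scaling, its derivatives of order $j$ are bounded by $C2^{(j-\gamma)s_0}$. It follows that $A$, and hence $u$, has bounded $\gamma$-norm on each such cube. By (8),

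$$\sup|u-\Pi_su|\le C2^{-\gamma s},\qquad s\ge s_0.\tag{15}$$

Let $s_1=\lceil L/\beta\rceil$ and $K'=1+2Kd/\beta$, so that $s_1\le K's_0$. The function

$$\Phi(s)=\sum_{k\ge0}(q^ks-s_0)_+$$

is nondecreasing. For $s\le K's_0$ its slope is at most $\lambda=\sum_{k:\,q^kK'>1}q^k<1/(1-q)$. Choose a constant $\tau'>0$ with $\tau'K'\le(1-q)/2$ and $(1-q+\tau')\lambda<1$. For $s_0\le i\le s\le s_1$, put

$$j(i,s)=\lfloor qs+(1-q+\tau')(s-i)\rfloor.$$

Then

$$j(i,s)\le s-\tfrac12(1-q)s_0,\tag{16}$$

$$\gamma i+\beta j(i,s)\ge\beta s+\beta\tau'(s-i)-\beta,\tag{17}$$

$$i-s_0+\Phi(j(i,s))\le\Phi(s)-c(s-i).\tag{18}$$

The last inequality follows from $\Phi(s)=s-s_0+\Phi(qs)$ and the bound on the slope.

We define estimates $T_s$ in stages. At stage zero, let $T_s=\hat M$ for $s\le s_0$. An index $s>s_0$ belongs to stage $\lceil2(s-s_0)/((1-q)s_0)\rceil$. The number of stages is bounded, and by (16), $j(i,s)$ belongs to an earlier stage than $s$. At each positive stage use two new subsamples, one for $\hat A$ and one for $\hat\mu,\hat\nu$. Let $\hat u$ be $\hat A\hat\mu$ minus Lebesgue measure. Identifying functions with densities, decompose it as $\hat u=\sum_{i=s_0}^s\hat u_i$, where

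$$\hat u_{s_0}=\Pi_{s_0}\hat u,\qquad \hat u_i=(\Pi_i-\Pi_{i-1})\hat u\quad(s_0<i<s),\qquad \hat u_s=\hat u-\Pi_{s-1}\hat u.$$

The means $u_i$ of these pieces add up to $u$. By (15) and the bound on $u$, they satisfy $|u_i|\le C2^{-\gamma i}$. Set

$$T_s=\Pi_s(\hat A\hat\nu)-\sum_{i=s_0}^s\Pi_s\big(T_{j(i,s)}\hat u_i\big).$$

Since $Ag=m+um$, independence and (9) give

$$ET_s-m=\Pi_sm-m+\sum_i\Pi_s\big(u_i\,(m-ET_{j(i,s)})\big),$$

$$\|T_s\|_*\le C2^{d(s-s_0)/2}+C\sum_i2^{d(i-s_0)/2}\|T_{j(i,s)}\|_*.$$

By induction over the stages,

$$\sup|ET_s-m|\le C2^{-\beta s},\qquad \|T_s\|_*\le C2^{d\Phi(s)/2}.$$

Indeed, both bounds hold at stage zero, and (17) and (18) make the two sums over $i$ geometric. Take $T=T_{s_1}$. The sum $\Phi(s_1)$ has a bounded number of nonzero terms, so (6) follows. Q.E.D.

## 3. NECESSARY CONDITIONS FOR SMALL BIAS

The next bound holds for every estimate (1), whether or not it is linear in the responses.

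**THEOREM 2.** *For each $k\ge0$ there is $c_k>0$ with the following property. If $1\le l\le N$ and $0<\varepsilon\le c_kl^{-\beta/(2\beta+d)}$, then every additive estimate $S$ with block length $l$ and bias at most $\varepsilon$ satisfies*

$$\sup_{\mathcal P}\int\operatorname{Var}S(x)\,dx\ \ge\ c_k\,\frac{\varepsilon^{-d/\beta_k}}{Nl^k}.\tag{19}$$

For $l^{-K}\le\varepsilon\le l^{-\beta/d}$ we have $v_0\ge1$, while $v_k\le1$ for $k\ge Kd/\gamma$. Only a bounded number of the $v_k$ matter, therefore. Theorem 1, together with Theorem 2 for $N=l$, yields

**THEOREM 3.** *Fix $K>\beta/d$, and let $l$ be large and $l^{-K}\le\varepsilon\le l^{-\beta/d}$. Then $V(l,\varepsilon)\ge c\,v(l,\varepsilon)$. If $\beta\le\gamma+1$, or if $\varepsilon\ge l^{-\beta/(dq^2)}$, then*

$$V(l,\varepsilon)\asymp\max_{k\ge0}\ l^{-k-1}\varepsilon^{-d/\beta_k}.$$

*Remarks.* (i) For all $0<\gamma<\beta$, the variance $v_0=\varepsilon^{-d/\beta}/l$ that is available with a known density remains attainable down to $\varepsilon\asymp l^{-\beta/(qd)}$, and no further.

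(ii) The differences (4) decrease strictly to zero. Hence every $k\ge1$ is the unique maximizer on an interval of values of $\log(1/\varepsilon)/\log l$, namely

$$\frac{\Gamma_{k-1}\Gamma_k}{dq^2\beta}<\frac{\log(1/\varepsilon)}{\log l}<\frac{\Gamma_k\Gamma_{k+1}}{dq^2\beta}.$$

(iii) The exponents arise from two scales. Put a bump of width $\eta$ and height $w\asymp\eta^\beta$ in $g$, and a bump of width $\delta$ and height $u\asymp\delta^\gamma$ in $f$. The quotient $g/f$ is still $\beta$-smooth when $\eta=\delta^q$. Where the bumps overlap it equals $w(1-u+u^2-\cdots)$. The term $wu^k$ has size $\delta^{\Gamma_k}$, and an estimate with smaller bias must reproduce it. This requires $k$ observations in the narrow bump and one in the wide bump, all in the same block.

*Proof of Theorem 2.* We use an inequality of the Bhattacharyya (1946) and Barankin (1949) type; see also the $\chi^2$-matrix bound of Derumigny and Schmidt-Hieber (2023). The version below takes the blocks into account.

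**LEMMA 2.** *Let $\xi,\zeta$ be bounded functions of one observation with $E_0\xi=E_0\zeta=E_0\xi\zeta=0$ under a distribution $P_0$. Let $P_\nu=(1+u_\nu\xi+w_\nu\zeta)P_0$ be finitely many distributions. Let $\lambda_\nu$ be real numbers with sum zero, and put $J_{st}=\sum_\nu\lambda_\nu u_\nu^sw_\nu^t$. If $S$ is a real statistic of the form (1) with finite variance under $P_0$, then*

$$\Big(\sum_\nu\lambda_\nu E_\nu S\Big)^2\le\operatorname{Var}_0(S)\,\frac Nl\sum_{s+t\ge1}\frac{(lE_0\xi^2)^s(lE_0\zeta^2)^t}{s!\,t!}\,J_{st}^2.$$

*Proof of Lemma 2.* Let $l_j$ be the length of the $j$th block, and define

$$D_j=\sum_\nu\lambda_\nu\prod_{i\text{ in block }j}\big(1+u_\nu\xi(X_i,Y_i)+w_\nu\zeta(X_i,Y_i)\big).$$

Then $E_0D_j=0$. Because the blocks are independent,

$$\sum_\nu\lambda_\nu E_\nu S=\sum_jE_0T_jD_j=\operatorname{Cov}_0\Big(S,\sum_jD_j\Big).$$

Moreover,

$$E_0D_j^2=\sum_{\nu,\nu'}\lambda_\nu\lambda_{\nu'}\big(1+u_\nu u_{\nu'}E_0\xi^2+w_\nu w_{\nu'}E_0\zeta^2\big)^{l_j}=\sum_{1\le s+t\le l_j}\frac{l_j!\,(E_0\xi^2)^s(E_0\zeta^2)^t}{s!\,t!\,(l_j-s-t)!}J_{st}^2.$$

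Use $l_j!/(l_j-s-t)!\le l_jl^{s+t-1}$, sum over $j$, and apply the Cauchy–Schwarz inequality. Q.E.D.

We prove (19) by induction on $k$. If $k\ge1$ and $l\varepsilon^{dq/\Gamma_k}>1$, then $v_k\le v_{k-1}$ by (5), and (19) follows from the case $k-1$. We may therefore assume

$$l\varepsilon^{dq/\Gamma_k}\le1\qquad\text{if }k\ge1.\tag{20}$$

Three constants will be chosen in this order: a small $c_*$, a large $\Lambda$, and $c_k\le1/\Lambda$. Let $\delta\le\eta\le1$ be the powers of $1/2$ determined by

$$\delta\le(\Lambda\varepsilon)^{1/\Gamma_k}<2\delta,\qquad \eta\le\delta^q<2\eta,$$

and put $a=c_*\delta^\gamma$ and $b=c_*\eta^\beta$. Then

$$ba^k\ge c\Lambda\varepsilon,\qquad \delta^{kd}\eta^d\le(\Lambda\varepsilon)^{d/\beta_k},\qquad l(k^2a^2\delta^d+b^2\eta^d)\le C,\tag{21}$$

where the constant $c$ does not depend on $\Lambda$. For $k\ge1$ the last bound holds because (20) gives $l\eta^d\le C$. For $k=0$ it follows from $\eta\le(\Lambda\varepsilon)^{1/\beta}$ and the hypothesis on $\varepsilon$.

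Take smooth functions $\varphi,\psi$ with compact support in $(0,1)^d$ and absolute values at most one, such that

$$\int\varphi=0,\qquad \varphi=1\text{ on }[1/4,1/2]^d,\qquad \psi=1\text{ on }[1/8,7/8]^d.$$

Let $\varphi_Q$ be $\varphi$ rescaled to a dyadic cube $Q$ of side $\delta$, and let $\psi_{Q'}$ be $\psi$ rescaled to a dyadic cube $Q'$ of side $\eta$. Put

$$f=1+\sum_Qu_Q\varphi_Q,\qquad g=\sum_{Q'}w_{Q'}\psi_{Q'},\qquad u_Q\in\{0,a,\ldots,ka\},\quad w_{Q'}\in\{0,b\}.$$

Let $(X,Y)$ have density $(f(x)+yg(x))/2$ for $y=\pm1$. Then $m=g/f$.

These distributions belong to $\mathcal P$ when $c_*$ is small. To see this, note that a function whose derivatives of order $j$ are bounded by $D\delta^{\alpha-j}$, $0\le j\le\lceil\alpha\rceil$, has $\alpha$-norm at most $CD$. The derivatives of order $j$ of $f-1$ and of $1/f-1$ are bounded by $Ca\delta^{-j}$, and those of $g$ by $Cb\eta^{-j}$. Since $\delta\le\eta$ and $\eta^\beta\le\delta^{\beta-\gamma}$, those of $g(1/f-1)$ are bounded by

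$$Cab\,\delta^{-j}\le Cc_*\delta^{\beta-j}.$$

From $m=g+g(1/f-1)$ we conclude that $\|m\|_\beta+\|f-1\|_\gamma\le Cc_*$. We fix $c_*$ so small that the conditions defining $\mathcal P$ hold and $ka,b\le1/2$.

Let $G$ be the set of points $x$ whose cubes $Q\subset Q'$ satisfy $\varphi_Q(x)=\psi_{Q'}(x)=1$. Its volume is at least $8^{-d}$. Fix $x\in G$ and all coefficients other than $u_Q$ and $w_{Q'}$. For $0\le i\le k$ and $e\in\{0,1\}$, let $P_{ie}$ be the distribution with $u_Q=ia$ and $w_{Q'}=eb$. Under $P_{00}$ the design density $f_0$ equals one on $Q$, and $Y$ is a fair sign given any $X\in Q'$. Hence

$$P_{ie}=(1+ia\,\xi+eb\,\zeta)P_{00},\qquad \xi=\varphi_Q(X),\qquad \zeta=Y\psi_{Q'}(X)/f_0(X).$$

The functions $\xi,\zeta$ satisfy the conditions of Lemma 2, with $E_{00}\xi^2\le\delta^d$ and $E_{00}\zeta^2\le2\eta^d$.

Choose $\lambda_{ie}=(-1)^{i+e+1}\binom ki$. Then $J_{st}=0$ unless $s\ge k$ and $t\ge1$, and always $|J_{st}|\le2^k(ka)^sb^t$, with $0^0=1$. Lemma 2 and the last bound in (21) give

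$$\Big(\sum_{i,e}\lambda_{ie}E_{ie}S(x)\Big)^2\le C\,b^2a^{2k}\,Nl^k\delta^{kd}\eta^d\ \operatorname{Var}_{00}S(x).\tag{22}$$

If the variance is infinite, (22) is trivial. The regression functions, on the other hand, satisfy

$$\sum_{i,e}\lambda_{ie}m_{ie}(x)=b\sum_{i=0}^k\binom ki\frac{(-1)^i}{1+ia}=\frac{b\,k!\,a^k}{\prod_{i=0}^k(1+ia)}\ge b(a/2)^k.\tag{23}$$

From (22) and (23),

$$b^2a^{2k}\le C'\sum_{i,e}\big(E_{ie}S(x)-m_{ie}(x)\big)^2+Cb^2a^{2k}Nl^k\delta^{kd}\eta^d\sum_{i,e}\operatorname{Var}_{ie}S(x),$$

where $C'$ depends only on $k$. Average this inequality over all values of the remaining coefficients. Each sum over $i,e$ becomes $2(k+1)$ times an average over our whole finite family, and this family does not depend on $x$. Integration over $G$ gives

$$b^2a^{2k}\le C''\varepsilon^2+Cb^2a^{2k}Nl^k\delta^{kd}\eta^d\ \sup_{\mathcal P}\int\operatorname{Var}S(x)\,dx,$$

where $C''$ depends only on $k$ and $d$. By the first bound in (21), we can choose $\Lambda$ so that $C''\varepsilon^2\le b^2a^{2k}/2$. The second bound in (21) then gives (19). Q.E.D.

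## 4. BLOCK LENGTHS AND RECURSIVE ESTIMATES

We now return to the risk of additive estimates. Put

$$R_k=(Nl^k)^{-2\beta_k/(2\beta_k+d)},\qquad \theta_1=\frac{qd}{2\beta+d},\qquad \theta_2=\frac{q^2d}{2\beta+d(1+q-q^2)}.$$

Here $R_0$ is Stone's rate, and $\theta_2<\theta_1$.

**THEOREM 4.** *Let $0<\gamma<\beta$.*

(a) *Fix $\theta>0$, with $\theta\ge\theta_2$ if $\beta>\gamma+1$. Then $R(N,l)\asymp\max_{k\ge0}R_k$ for $N^\theta\le l\le N$.*

(b) *For any sequence $1\le l(N)\le N$, $R(N,l(N))=O(N^{-2\beta/(2\beta+d)})$ if and only if*

$$\liminf_{N\to\infty}\ l(N)/N^{\theta_1}>0.$$

(c) *There are block lengths $l_1,l_2,\ldots$ with $l_n\asymp N_n^{\theta_1}$, where $N_n=l_1+\cdots+l_n$, and estimates $T_n$ that use only the $n$th block, such that the recursion*

$$m_0=0,\qquad m_n=m_{n-1}+\frac{l_n}{N_n}(T_n-m_{n-1})$$

*satisfies $E(m_n(x)-m(x))^2\le CN_n^{-2\beta/(2\beta+d)}$ for all $n\ge1$, all $x$ and all $P\in\mathcal P$.*

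*Remarks.* (i) Let $d=1$, $\beta=2$ and $\gamma=1$. The rate $N^{-4/5}$ can be kept with a number of equal blocks of order $N^{9/10}$, and with no larger order. The risk is of order $(Nl)^{-8/11}$ for $N^{1/32}\le l\le N^{1/10}$. The next phase has risk $(Nl^2)^{-12/17}$, and in general $R_k=(Nl^k)^{-(4k+4)/(6k+5)}$.

(ii) For $\beta\le1$, the nearest neighbor response used by Devroye and Wise has bias $O(l^{-\beta/d})$ and bounded variance on $\mathcal P$. It corresponds to the end point of the curve in Theorem 3. The block estimates in (c) lie at the first change of phase. Their worst-case variance tends to infinity, and it is the averaging that makes the final estimate accurate.

(iii) The lower bounds in Theorem 4 concern sums. They do not apply to ratios of two sums, such as the qualified estimate of Chang, Lin and Wang (2017), or to methods that pass information between blocks. Theorem 3 has no such restriction.

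*Proof of Theorem 4.* First note that

$$R_k\le\varepsilon^2\quad\text{if and only if}\quad (l/N)\,v_k(l,\varepsilon)\le\varepsilon^2.\tag{24}$$

We have $\beta_k\le\beta\le(k+1)\beta_k$ and $Nl^k\ge l^{k+1}$. Hence $R_k^{1/2}\le l^{-\beta/(2\beta+d)}$, and Theorem 2 applies with $\varepsilon=cR_k^{1/2}$ for small $c$. An additive estimate with risk at most $\varepsilon^2$ throughout $\mathcal P$ would satisfy $\varepsilon^2\ge c_k\varepsilon^{-d/\beta_k}/(Nl^k)$. This is false when $c$ is small enough. Thus, for each $k$,

$$R(N,l)\ge cR_k,\qquad 1\le l\le N.\tag{25}$$

If $l\ge N^\theta$, then $R_k\le l^{-2k\gamma/(2\gamma+d)}\le 1/N\le R_0$ for all $k$ beyond a constant. Only a bounded number of the $R_k$ matter, and the lower bound in (a) follows.

Take $\varepsilon^2=R_0$ in (5) and (24). Since then $\varepsilon^{-dq/\beta}=N^{\theta_1}$, we see that

$$\max_kR_k=R_0\qquad\text{for }l\ge N^{\theta_1}.\tag{26}$$

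Because $R(N,l)$ is nonincreasing in $l$, it suffices to prove the upper bound in (a) when $\theta\le\theta_1$ and $l\le\lceil N^{\theta_1}\rceil$. In that case $l/N\le CR_0$.

Let $\varepsilon^2=\max_kR_k$, so that $l^{-1/(2\theta)}\le N^{-1/2}\le\varepsilon\le1$. If $l\ge N^{\theta_2}$, the inequality $\varepsilon^2\ge R_1$ gives

$$\varepsilon^{-dq^2/\beta}\le(Nl)^{dq^2/(2\beta+d(1+q))}\le l.$$

Under the hypothesis of (a), therefore, (7) is available. Average the estimate of Theorem 1 over $\lfloor N/l\rfloor$ blocks. By (24), the risk is at most

$$\varepsilon^2+C(l/N)(1+v(l,\varepsilon))\le C\varepsilon^2.$$

This proves (a).

For (b), observe that $R_1=(Nl)^{-2\beta/(2\beta+d(1+q))}$ is $O(R_0)$ only if $l\ge cN^{\theta_1}$ for some $c>0$. Necessity then follows from (25). If $l\ge cN^{\theta_1}$, then $l\ge N^{\theta_2}$ for large $N$. Sufficiency follows from (a) and (26), since a constant factor in $l$ changes each of the finitely many relevant $R_k$ by a constant factor.

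For (c), let $l_j=l_0+\lceil j^{\theta_1/(1-\theta_1)}\rceil$ with $l_0$ a large constant. Then $N_n\asymp nl_n$ and $l_n\asymp N_n^{\theta_1}$. Let $T_j$ be the estimate satisfying (6) with

$$\varepsilon_j=l_j^{-\beta/(qd)}\asymp N_j^{-\beta/(2\beta+d)}.$$

Only the first factor in (6) exceeds one, so $ET_j(x)^2\le Cl_j^{1/q-1}$. The recursion gives $m_n=N_n^{-1}\sum_{j\le n}l_jT_j$. The quantity $l_j\varepsilon_j$ is of the order of a power of $j$ with exponent greater than $-1$. Hence

$$|Em_n(x)-m(x)|\le N_n^{-1}\sum_{j\le n}l_j\varepsilon_j\le C\varepsilon_n.$$

Finally,

$$\operatorname{Var}m_n(x)\le CN_n^{-2}\sum_{j\le n}l_j^{1+1/q}\le C\,l_n^{1/q}/N_n\le CN_n^{-2\beta/(2\beta+d)}.$$

Q.E.D.
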